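\documentclass{article}

\usepackage{hyperref,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\title{Local Grouped Satisficing Paths in Pure Strategy Games: Existence and Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many algorithms in multi-agent reinforcement learning (MARL) let an agent revise its strategy only when that strategy is not an $\epsilon$-best response. The resulting sequences of joint strategies are called $\epsilon$-satisficing paths. Fu, Huang, Wang and Wang proved that, for $\epsilon=0$, such a path joins every joint strategy to an equilibrium, provided that the strategy sets are compact and convex, the payoffs are continuous and partially analytic, and all sub-games have equilibria. Their paths may jump across a whole strategy set, and they asked whether small steps suffice and whether $\epsilon>0$ can be allowed. This paper shows that both extensions hold simultaneously. For $\epsilon>0$ analyticity is unnecessary. For $\epsilon=0$ it cannot be weakened to smoothness, and in its presence a necessary and sufficient condition is obtained. The cost of small steps is also determined. Consider games in which an unsatisfied agent can choose a different strategy continuously, a class containing all quasi-concave games and all finite discounted Markov games. With $n$ agents or groups, and steps limited to a fraction $1/m$ of each strategy set, an $\epsilon$-equilibrium can be reached within $m+m^2+\cdots+m^n$ steps for every $\epsilon\ge0$. This bound is attained in the class for all $n$ and $m$.
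\end{abstract}

\section{Introduction}

Learning in a game is a process of repeated revision. Each agent evaluates its strategy against those of the others and decides whether to keep it. Under the ``win-stay, lose-shift'' principle, an agent whose strategy is optimal up to a tolerance $\epsilon$ keeps it, while the remaining agents may experiment. A sequence of joint strategies obeying this rule is an $\epsilon$-satisficing path \cite{2023paths}. An algorithm built on the principle can arrive at an equilibrium only if some such path leads there.

The known existence theorems \cite{2023paths,2024paths,2025grouped} allow an unsatisfied agent to adopt any strategy at all. This freedom is used in their proofs, which end with a jump to an equilibrium of a sub-game. Many MARL algorithms, however, change a policy only slightly in each round. A jump cannot simply be cut into small pieces, because an agent may become satisfied on the way and is then forbidden to continue. This leads to the following question, which combines two open problems of \cite{2025grouped}.

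\begin{question} \label{question}
Fix a tolerance $\epsilon\ge0$ and an arbitrarily small step size. When is every joint strategy joined to an $\epsilon$-equilibrium by a finite $\epsilon$-satisficing path that respects the step size, and how many steps are needed?
\end{question}

\textbf{Contributions.} $1)$ The main theorem of Fu, Huang, Wang and Wang \cite[Theorem 2]{2025grouped} is extended to every $\epsilon\ge0$ and every step size, under weaker hypotheses (Theorem~\ref{theorem:existence}). For $\epsilon>0$, analyticity is removed. For $\epsilon=0$, the hypothesis on sub-games is replaced by a necessary and sufficient one, and a counterexample shows that $C^\infty$ payoffs would not be enough (Proposition~\ref{proposition:smooth}). $2)$ For shiftable games, which need not be analytic, $m+m^2+\cdots+m^n$ steps of relative size $1/m$ suffice, whatever the payoffs, the dimensions and $\epsilon$ (Theorem~\ref{theorem:length}). This covers quasi-concave games, finite games and finite discounted Markov games. $3)$ In the class of shiftable games, the bound cannot be lowered by even one step (Proposition~\ref{proposition:sharp}).

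Section~\ref{section:formalization} fixes the definitions. Section~\ref{section:topology} develops the topological tools and identifies the reachable set of an analytic game. Section~\ref{section:existence} contains the existence theorems and their applications. Section~\ref{section:discussion} discusses the results and lists open problems.

\textbf{Related work.} Satisficing arguments underlie regret testing in two-player games \cite{2006regret} and its extension to generic games \cite{2007global}, where one variant combines local with unrestricted resampling. Yongacoglu, Arslan and Y\"uksel \cite{2023paths} defined $\epsilon$-satisficing paths and proved their existence in two-player and in symmetric Markov games. Yongacoglu, Arslan, Pavel and Y\"uksel \cite{2024paths} treated all finite normal-form games for $\epsilon=0$. Paths in finite sets of pure strategies are studied in \cite{2024acyclic}, which also notes that the indifference argument of \cite{2024paths} does not extend to $\epsilon>0$.

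The closest work is \cite{2025grouped}, which introduced groups and partial analyticity and covered Markov games for $\epsilon=0$. None of the path-existence results above limits the size of a step. Theorem~\ref{theorem:topology} below reuses two of their ideas: enlarging the set of unsatisfied agents \cite{2024paths}, and continuing the best response property analytically \cite{2025grouped}. The other existence proofs are of a different kind and examine the singular homology of the reachable set. Their induction over sets of coordinates was suggested by the involutivity of microsupports \cite{1990sheaves}, and their accounting of time is borrowed from persistent homology \cite{2010topology}. Only elementary homology \cite{2002hatcher} is actually used.

\section{Formalization} \label{section:formalization}

\subsection{Pure strategy game}

Let $G=(I,(S_i)_{i\in I},(g_i)_{i\in I})$ be a game with finitely many players, and write $S=\prod_{i}S_i$. \emph{Throughout the paper, each $S_i$ is a non-empty compact convex subset of a Hausdorff real topological vector space, and each payoff $g_i:S\to\mathbb R$ is continuous.} A group set $P$ is a partition of $I$ into $n$ non-empty groups. For $p\in P$ put $S_p=\prod_{i\in p}S_i$. The regrets of a player and of a group are
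$$
\rho_i(s)=\max_{v\in S_i}g_i(v,s_{-i})-g_i(s),\qquad \rho_p(s)=\max_{i\in p}\rho_i(s).
$$
They are continuous by the maximum theorem. The notation $a^+$ stands for $\max\{a,0\}$.

\begin{definition}
For $\epsilon\ge0$, the set of unsatisfied groups at $s$ is $U_\epsilon(s)=\{p\in P\mid\rho_p(s)>\epsilon\}$. The joint strategy $s$ is an $\epsilon$-equilibrium if $U_\epsilon(s)=\varnothing$. A $0$-equilibrium is called an equilibrium.
\end{definition}

\subsection{Local grouped satisficing path}

\begin{definition}
A sequence $(s^t)_{t=0}^T$ in $S$ is a grouped $\epsilon$-satisficing path of length $T$ if $s_p^{t+1}=s_p^t$ for all $t<T$ and $p\notin U_\epsilon(s^t)$. For an integer $m\ge1$, the path is $m$-local if
\begin{equation}
s_i^{t+1}-s_i^t\in\tfrac1m(S_i-S_i)\qquad\text{for all } i\in I,\ t<T.
\end{equation}
\end{definition}

The word ``grouped'' is omitted when all groups are singletons. Every path is $1$-local, so $m=1$ is the setting of \cite{2025grouped}. Since $S_i-S_i$ is compact, any given neighborhood of the origin contains $\frac1m(S_i-S_i)$ for large $m$. If $S_i$ is a probability simplex, the condition bounds each step by $1/m$ in total variation.

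\subsection{Three critical definitions}

\begin{definition}[\cite{2025grouped}]
A function on a product of convex sets is partially analytic if it is real analytic along every closed segment on which only one factor varies.
\end{definition}

\begin{definition}
For $Q\subset P$ and $s\in S$, the sub-game $\Sigma(Q,s)$ is played by the groups in $Q$ on the set
$$
\Sigma(Q,s)=\{x\in S\mid x_p=s_p\text{ for all }p\notin Q\}.
$$
A point $x$ of this set is an equilibrium of the sub-game if $\rho_p(x)=0$ for all $p\in Q$. The sub-game is absorbing if $\rho_p$ vanishes on all of $\Sigma(Q,s)$ for every $p\notin Q$.
\end{definition}

\begin{definition} \label{definition:shiftable}
The game is shiftable if, for every $p\in P$ and every compact $C\subset\{s\mid\rho_p(s)>0\}$, there is a continuous map $f:S\to S_p$, with range in a finite-dimensional subspace, such that $f(s)\ne s_p$ for all $s\in C$.
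\end{definition}

In finite dimensions, any continuous ``lose-shift'' rule makes a game shiftable. The rule does not have to improve payoffs.

\section{Topological properties} \label{section:topology}

Four lemmas are stated first, and their proofs are given in Appendix~\ref{appendix:topology}. Lemma~\ref{lemma:compression} is a standard tool. Lemmas~\ref{lemma:grid} and~\ref{lemma:filtration} show that a set closed under small moves of the unsatisfied coordinates cannot avoid the equilibria. Lemma~\ref{lemma:dense} concerns analytic games and leads to Theorem~\ref{theorem:topology}.

Let $C(E)$ be the singular chain complex of a space $E$ with integer coefficients. For finitely many subspaces $E_l\subset E$, let $H(E;(E_l)_l)$ be the homology, in all degrees together, of $C(E)/\sum_lC(E_l)$. This complex has as a basis the singular simplices of $E$ that lie in no single $E_l$.

\begin{lemma} \label{lemma:compression}
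Let $E\subset E'$ have subspaces $E_l\subset E$ and $E'_l\subset E'$ with $E_l\subset E'_l$. Let $\Phi_\tau:E\to E'$, $\tau\in[0,1]$, be a homotopy starting at the inclusion, with $\Phi_\tau(E_l)\subset E'_l$ for all $\tau$ and $l$. Suppose that each point of $E$ has a neighborhood which $\Phi_1$ maps into a single $E'_l$. Then the inclusion induces the zero map $H(E;(E_l)_l)\to H(E';(E'_l)_l)$.
\end{lemma}

A unit cube means a product of intervals $[k,k+1]$ with integer $k$.

\begin{lemma} \label{lemma:grid}
Let $N\ge1$ be an integer, let $K\subset[0,N]^n$ be non-empty, and let $r_1,\ldots,r_n:[0,N]^n\to[0,\infty)$ be continuous. Suppose that:
\begin{enumerate}
\item[(a)] If $x\in K$ and $x'\in[0,N]^n$ lie in a common unit cube, and $x'_i=x_i$ whenever $r_i(x)=0$, then $x'\in K$.
\item[(b)] For every $A\subset\{1,\ldots,n\}$ and every unit cube in $[0,N]^n$, there is $w\in\{0,\ldots,N\}^A$ such that $r_a(w,x_{-A})=0$ for all $a\in A$ and all $x$ in that cube.
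\end{enumerate}
Then $K$ contains a common zero of $r_1,\ldots,r_n$.
\end{lemma}

The set $K$ is not assumed to be closed. This is what yields a finite path, rather than an equilibrium that is only a limit of reachable points. The proof shows that certain relative homology groups do not depend on the position of the coordinates in $A$, and computes them at the position $w$.

\begin{lemma} \label{lemma:filtration}
Let $X_1,\ldots,X_n$ be compact convex subsets of Euclidean spaces, $X=\prod_iX_i$, and $T=m+m^2+\cdots+m^n$. Let $\varnothing\ne K_0\subset\cdots\subset K_T\subset X$, let $\lambda_i:K_T\to[0,1]$ and $f_i:K_T\to X_i$ be continuous, and let $\eta>0$. Then the following cannot both hold:
\begin{enumerate}
\item[(a)] If $t<T$, $x\in K_t$, $x'\in X$, $x'-x\in\frac1m(X-X)$, and $x'_i=x_i$ whenever $\lambda_i(x)=0$, then $x'\in K_{t+1}$.
\item[(b)] Each point of $K_T$ has a neighborhood in $K_T$ on which, for a single index $i$, $\lambda_i(x)=1$ and $\Vert f_i(x)-x_i\Vert\ge\eta$.
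\end{enumerate}
\end{lemma}

The proof attaches a target $y\in X$ to each point $x$ and sorts the pairs $(x,y)$ by the number of steps separating each $x_i$ from $y_i$. It then bounds how long a homology class of each layer can survive as $t$ increases.

\begin{lemma} \label{lemma:dense}
Suppose that each $g_i$ is partially analytic. Let $x\in S$, $Q=U_0(x)$ and $x'\in\Sigma(Q,x)$. Then there is a finite-dimensional convex set $X\subset\Sigma(Q,x)$, containing $x$ and $x'$, in which $\{z\in X\mid U_0(z)\supset Q\}$ is dense.
\end{lemma}

\begin{theorem} \label{theorem:topology}
Suppose that each $g_i$ is partially analytic. For every $s\in S$ there is an absorbing sub-game $\Sigma(Q,s)$ with the following property. For every $m\ge1$, the endpoints of the $m$-local grouped $0$-satisficing paths from $s$ are exactly the points of $\Sigma(Q,s)$, and each of them is reached within $n(m+1)$ steps.
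\end{theorem}

\begin{proof}
\textbf{Travel.} Let $x\in S$, $Q=U_0(x)$ and $x'\in\Sigma(Q,x)$. It is shown first that $x'$ can be reached from $x$ in $m+1$ local steps. Take $X$ from Lemma~\ref{lemma:dense}, put $\theta=1/m^2$, and define
$$
z^l=(1-\theta)\Big(x+\frac{l}{m+1}(x'-x)\Big)+\theta w^l,\qquad l=0,\ldots,m+1,
$$
where $w^0=x$, $w^{m+1}=x'$ and $w^1,\ldots,w^m\in X$. As $w^l$ ranges over $X$, the point $z^l$ ranges over a subset of $X$ with non-empty relative interior. So $w^1,\ldots,w^m$ can be chosen with $U_0(z^l)\supset Q$. Only groups in $Q$ move, hence $(z^l)$ is a grouped $0$-satisficing path from $x$ to $x'$. By convexity its steps belong to
$$
\Big(\frac{1-\theta}{m+1}+\theta\Big)(S-S)=\frac1m(S-S).
$$

\textbf{Enlargement.} If $\Sigma(Q,x)$ is not absorbing, it contains a point $x'$ with $\rho_q(x')>0$ for some $q\notin Q$. By Lemma~\ref{lemma:dense} and continuity, it contains a point $x''$ with $U_0(x'')\supset Q\cup\{q\}$. This point is reachable in $m+1$ steps.

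If $U_0(s)=\varnothing$, take $Q=\varnothing$. Otherwise at most $n-1$ enlargements lead from $s$ to a point $x$ for which $\Sigma(Q,x)$ is absorbing, where $Q=U_0(x)$. No group outside $Q$ has moved, so $\Sigma(Q,x)=\Sigma(Q,s)$. Another $m+1$ steps reach any point of this set. Conversely, no grouped $0$-satisficing path can leave an absorbing sub-game.
\end{proof}

\begin{remark}
In an analytic game with $\epsilon=0$, limiting the step size therefore has no effect on which joint strategies can be reached.
\end{remark}

\section{Existence of paths} \label{section:existence}

This section answers Question~\ref{question}. Theorem~\ref{theorem:existence} deals with existence and Theorem~\ref{theorem:length} with length. The propositions and corollaries are proved in Appendix~\ref{appendix:existence}.

\begin{theorem} \label{theorem:existence}
Suppose that one of the following holds:
\begin{enumerate}
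\item $\epsilon>0$, and every sub-game $\Sigma(Q,u)$ contains a point $x$ with $\rho_p(x)<\epsilon$ for all $p\in Q$.
\item $\epsilon=0$, each $g_i$ is partially analytic, and every absorbing sub-game has an equilibrium.
\end{enumerate}
Then for every $m\ge1$ and $s\in S$, there is a finite $m$-local grouped $\epsilon$-satisficing path from $s$ to an $\epsilon$-equilibrium. In the second case $n(m+1)$ steps suffice, and the condition on absorbing sub-games is also necessary.
\end{theorem}

The hypotheses of \cite[Theorem 2]{2025grouped} imply the second condition, and the first for every $\epsilon>0$. The conclusion of that theorem is the case $\epsilon=0$, $m=1$.

\begin{proof}
\textbf{Case $1$.} For $Q\subset P$ and $w\in\prod_{p\in Q}S_p$, the set
$$
W(Q,w)=\{u\in S\mid\rho_p(w,u_{-Q})<\epsilon\text{ for all }p\in Q\}
$$
is open. For each fixed $Q$ these sets cover $S$, so a finite subcover $\mathcal W_Q$ can be chosen. Let $F_p\subset S_p$ be the finite set of all components $w_p$ used in these subcovers.

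Choose an integer $N\ge1$ and continuous maps $\gamma_p:[0,N]\to S_p$, affine between consecutive integers, such that $\gamma_p(0)=s_p$ and every point of $F_p$ is the image of an integer. Let $\gamma=\prod_p\gamma_p:[0,N]^n\to S$. Now replace $N$ by $LN$ and $\gamma$ by $\gamma(\cdot/L)$, for an integer $L\ge m$. The points of $F_p$ are still images of integers. If $L$ is large, then:
\begin{enumerate}
\item[(i)] $\gamma(z')-\gamma(z)\in\frac1m(S-S)$ whenever $z$ and $z'$ lie in a common unit cube.
\item[(ii)] For each $Q$, every unit cube is mapped into a single member of $\mathcal W_Q$, by the Lebesgue number lemma.
\end{enumerate}

Put $r_p=(\rho_p\circ\gamma-\epsilon)^+$. Let $K$ be the set of all $z$ such that $\gamma(z)$ is the endpoint of a finite $m$-local grouped $\epsilon$-satisficing path from $s$. It contains the origin. Property (i) gives condition (a) of Lemma~\ref{lemma:grid}, since the path to $\gamma(z)$ can be extended by one step. Property (ii) gives condition (b), since the components of the corresponding $w$ are images of integers. So $K$ contains a common zero $z$ of the $r_p$, and $\gamma(z)$ is a reachable $\epsilon$-equilibrium.

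\textbf{Case $2$.} The equilibria of an absorbing sub-game are exactly the equilibria of $G$ lying in it. Sufficiency and the length bound now follow from Theorem~\ref{theorem:topology}. If some absorbing sub-game has no equilibrium, a path starting in it stays there and never meets an equilibrium of $G$.
\end{proof}

Thus analyticity matters only at $\epsilon=0$. There it cannot be replaced by smoothness, even for unrestricted steps.

\begin{proposition} \label{proposition:smooth}
There is a three-player game on $[-1,1]^3$ with $C^\infty$ payoffs in which every sub-game has an equilibrium, but some joint strategy is not joined to an equilibrium by any finite $0$-satisficing path.
\end{proposition}

In a shiftable game, neither analyticity nor any assumption on sub-games is required, and the length is bounded uniformly.

\begin{theorem} \label{theorem:length}
Let $G$ be shiftable with $n$ groups. For every $\epsilon\ge0$, $m\ge1$ and $s\in S$, there is an $m$-local grouped $\epsilon$-satisficing path from $s$ to an $\epsilon$-equilibrium of length at most
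$$
T=m+m^2+\cdots+m^n.
$$
\end{theorem}

\begin{proof}
Put $r_p=(\rho_p-\epsilon)^+$ and $R=\max_pr_p$. For $x,x'\in S$, write $x\to x'$ if $x'-x\in\frac1m(S-S)$ and every group $p$ satisfies $x'_p=x_p$ or $4r_p(x)\ge R(x)$. This relation is closed and reflexive. Hence the sets
$$
K_0=\{s\},\qquad K_{t+1}=\{x'\in S\mid x\to x'\text{ for some }x\in K_t\}
$$
are compact and increasing.

Suppose that $R$ has a zero in $K_t$ for some $t\le T$, and take the least such $t$. There is a chain $s=s^0\to\cdots\to s^t$ ending at this zero, with $R(s^l)>0$ for $l<t$. A group with $r_p(s^l)=0$ then has $4r_p(s^l)<R(s^l)$ and does not move. So the chain is the required path.

\textbf{Assume instead that} $R>0$ on $K_T$. The sets $C_p=\{x\in K_T\mid2r_p(x)\ge R(x)\}$ are compact, and $\rho_p>0$ on $C_p$. Let $f_p$ be the map that Definition~\ref{definition:shiftable} provides for $C_p$. Let $X_p$ be the intersection of $S_p$ with a finite-dimensional subspace containing $s_p$ and the range of $f_p$, equipped with a Euclidean norm. Put $X=\prod_pX_p$, and on $K_T$ define
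$$
\lambda_p=\min\{1,(4r_p/R-1)^+\}.
$$

Apply Lemma~\ref{lemma:filtration} to the sets $K_t\cap X$. Condition (a) holds because $\lambda_p>0$ implies $4r_p\ge R$. By compactness there is $\eta>0$ with $\Vert f_p(x)-x_p\Vert\ge\eta$ for all $p$ and $x\in C_p\cap X$. The relatively open sets $\{2r_p>R\}$ cover $K_T\cap X$. The set with index $p$ lies in $C_p$, where $\lambda_p=1$. So condition (b) holds as well, which contradicts the lemma.
\end{proof}

\begin{proposition} \label{proposition:sharp}
For all $n,m\ge1$, there is a shiftable $n$-player game, whose strategy sets are finite-dimensional cubes, and an initial joint strategy from which every $m$-local $0$-satisficing path to an equilibrium has length at least $m+m^2+\cdots+m^n$.
\end{proposition}

The standard classes of games are all shiftable.

\begin{corollary} \label{corollary:concave}
If each $g_i$ is quasi-concave in $s_i$, the conclusion of Theorem~\ref{theorem:length} holds for every group set.
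\end{corollary}

\begin{corollary} \label{corollary:finite}
In a finite $n$-player game, for every $\epsilon\ge0$ and $m\ge1$, every joint mixed strategy is joined to a mixed $\epsilon$-equilibrium by an $\epsilon$-satisficing path of length at most $m+\cdots+m^n$. Each step changes each mixed strategy by at most $1/m$ in total variation.
\end{corollary}

Consider finally a Markov game with finite state and action sets and discount factors in $[0,1)$. For a stationary joint policy $\sigma$, let $V_i^\sigma(y)$ be the discounted value of player $i$ from state $y$, and let $V_i^{*,\sigma}(y)$ be the optimal value against $\sigma_{-i}$. Player $i$ is $\epsilon$-best responding if $V_i^\sigma(y)\ge V_i^{*,\sigma}(y)-\epsilon$ for all $y$. Paths and $\epsilon$-equilibria are defined by this notion.

\begin{corollary} \label{corollary:markov}
In such an $n$-player Markov game, for every $\epsilon\ge0$ and $m\ge1$, every stationary joint policy is joined to a stationary $\epsilon$-equilibrium by an $\epsilon$-satisficing path of length at most $m+\cdots+m^n$. Each step changes each player's action distribution at each state by at most $1/m$ in total variation. The same holds for policies that also depend on the last $k$ joint actions.
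\end{corollary}

\begin{remark}
The bound does not involve the numbers of actions and states, the discount factors, or the memory length $k$.
\end{remark}

\section{Discussion} \label{section:discussion}

The open problems of \cite{2025grouped} concern a necessary and sufficient condition, a positive tolerance, and revisions confined to a neighborhood. Theorem~\ref{theorem:existence} settles the first for partially analytic games with $\epsilon=0$. It also shows that the existence theorem survives the other two changes, even when they are imposed together.

For MARL, the corollaries mean that combining ``win-stay'' with a cap on the size of policy updates never makes all equilibria inaccessible. They are statements about existence and do not supply a decentralized rule that finds the path.

\textbf{Open problems.} The games in Proposition~\ref{proposition:sharp} are not mixed extensions of finite games. What is the optimal length for finite games and Markov games when $\epsilon>0$? For finite games with $\epsilon=0$, Theorem~\ref{theorem:existence} gives a bound that is linear in $m$.

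A necessary and sufficient condition is still missing for $\epsilon>0$, and for $\epsilon=0$ without analyticity. Proposition~\ref{proposition:smooth} shows that, in the latter case, it must involve more than the existence of equilibria in sub-games.

\textbf{Conclusion.} If all sub-games have equilibria, arbitrarily small satisficing steps lead from any joint strategy to an $\epsilon$-equilibrium in finite time, with analyticity required only at $\epsilon=0$. In shiftable games this holds for every $\epsilon\ge0$ without either assumption, and the worst-case number of steps is exactly $m+m^2+\cdots+m^n$.

\newpage
\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{section:topology}} \label{appendix:topology}

\subsection{Proof of Lemma~\ref{lemma:compression}}

\begin{proof}
The operators used here are those in the proofs of \cite[Theorem 2.10 and Proposition 2.21]{2002hatcher}. The prism operator of $\Phi$ sends $C(E_l)$ into $C(E'_l)$. So the inclusion and $\Phi_1$ induce the same map on the homology of the quotient complexes.

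Barycentric subdivision, and its chain homotopy to the identity, send a singular simplex to a chain supported in its image. Both therefore descend to $C(E)/\sum_lC(E_l)$. After enough subdivisions, any given class is represented by a chain each of whose simplices lies in one of the given neighborhoods. The map $\Phi_1$ sends this chain into $\sum_lC(E'_l)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:grid}}

\begin{proof}
Assume that $R=\max_ir_i$ is positive on $K$, and put $\lambda_i=\min\{1,2r_i/R\}$ on $K$.

Consider a box $B=\prod_iB_i\subset[0,N]^n$ whose sides are closed intervals with integer endpoints, possibly single points. Let $J\subset\{1,\ldots,n\}$. For each $j\in J$, let $B'_j\subset B_j$ be an interval of the same kind whose length is smaller by one. Suppressing the $B'_j$ from the notation, write
$$
C(B,J)=C(K\cap B)\Big/\sum_{j\in J}C(K\cap B\cap\{x_j\in B'_j\}).
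$$
The claim is that every such complex has zero homology. For $J=\varnothing$ and $B=[0,N]^n$ this gives $H_0(K)=0$, contradicting $K\ne\varnothing$. The claim is proved by downward induction on $\vert J\vert$. Let $A$ be the complement of $J$. In the base case $A=\varnothing$, the first step below is not needed.

\textbf{Moving the sides in $A$.} Let $a\in A$, and let $\tilde B$ be obtained from $B$ by shortening $B_a$ by one unit, to an interval $B'_a$. Comparing bases gives an exact sequence
$$
0\to C(\tilde B,J)\to C(B,J)\to C(B,J\cup\{a\})\to0.
$$
The last complex has zero homology by induction, so the first two have isomorphic homology. Any two intervals of the allowed kind are connected by unit shortenings and extensions. Hence the homology of $C(B,J)$ does not depend on the sides $B_a$, $a\in A$.

For $j\in J$, let $L_j$ be the closure of $B_j\setminus B'_j$, a unit interval. Apply (b) to $A$ and a unit cube whose $j$-th side is $L_j$ for every $j\in J$, obtaining $w$. It is enough to treat the case $B_a=\{w_a\}$ for all $a\in A$.

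\textbf{Compressing the sides in $J$.} Let $\pi_j$ be the nearest-point projection onto $B'_j$. For $x\in K\cap B$, let $\Phi_\tau(x)$ keep the coordinates in $A$ and have coordinates
$$
x_j+\tau\lambda_j(x)(\pi_j(x_j)-x_j),\qquad j\in J.
$$
Coordinate $j$ moves only if $r_j(x)>0$, and only within $L_j$. By (a), this is a homotopy within $K\cap B$. It preserves each subspace $\{x_j\in B'_j\}$.

Let $x\in K\cap B$. If $x_j\notin L_j$ for some $j\in J$, a neighborhood of $x$ already lies in $\{x_j\in B'_j\}$. Otherwise $r_a(x)=0$ for all $a\in A$ by the choice of $w$, so $r_j(x)=R(x)$ for some $j\in J$. Then $\lambda_j=1$ near $x$, and $\Phi_1$ maps a neighborhood of $x$ into $\{x_j\in B'_j\}$. By Lemma~\ref{lemma:compression}, the identity map on the homology of $C(B,J)$ is zero. (For $J=\varnothing$, this argument says that $K\cap B$ is empty.)
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:filtration}}

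\begin{proof}
Assume (a) and (b). Passing to affine hulls, each $X_i$ may be assumed to have non-empty interior. Then $(X,\partial X)$ is homeomorphic to a ball with its boundary, so $H(X;\partial X)\ne0$. Put $D_i=X_i-X_i$.

\textbf{Pushing to the boundary.} Let $\pi_i$ be the nearest-point projection onto $X_i$. Choose $M$ with $M\eta>\operatorname{diam}X_i$ for all $i$. For $x\in K_T$ and $\tau\in[0,1]$, define
$$
q_i^\tau(x)=\pi_i\big(x_i+\tau M\lambda_i(x)(x_i-f_i(x))\big).
$$
This is continuous in $(x,\tau)$ and has three properties:
\begin{enumerate}
\item[(P1)] If $\tau=0$ or $\lambda_i(x)=0$, then $q_i^\tau(x)=x_i$.
\item[(P2)] If $x_i\in\partial X_i$, then $q_i^\tau(x)\in\partial X_i$.
\item[(P3)] If $\lambda_i(x)=1$ and $\Vert f_i(x)-x_i\Vert\ge\eta$, then $q_i^1(x)\in\partial X_i$.
\end{enumerate}
For (P2), note that $x_i$ is a convex combination of $f_i(x)\in X_i$ and the argument of $\pi_i$, with positive weight on the latter. That argument is therefore not interior to $X_i$, and it projects to $\partial X_i$. In (P3) the argument lies outside $X_i$ by the choice of $M$.

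\textbf{The filtration.} Order $\Omega=\{0,\ldots,m\}^n$ coordinatewise, and let $e_i$ be the unit vectors. For $k\in\Omega$ put
$$
E_t(k)=\Big\{(x,y)\in K_t\times X\ \Big\vert\ y_i-x_i\in\frac{k_i}{m}D_i\text{ for all }i\Big\}.
$$
These sets increase with $k$, and $E_t(m,\ldots,m)=K_t\times X$. Each singular simplex of $K_t\times X$ lies in $E_t(k)$ for a least $k$, called its lag. Passing to a face cannot increase the lag.

Call $\Lambda\subset\Omega$ order-convex if it contains everything lying between two of its elements. For such $\Lambda$, consider the complex generated by the simplices of $K_t\times X$ that have lag in $\Lambda$ and do not lie in $K_t\times\partial X$, with all other faces set to zero. It is a subquotient of $C(K_t\times X)$. Denote its homology by $H(t,\Lambda)$. If $\Lambda'$ is downward closed in $\Lambda$, there is a long exact sequence
\begin{equation} \label{equation:exact}
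\cdots\to H(t,\Lambda\setminus\Lambda')\to H(t,\Lambda')\to H(t,\Lambda)\to H(t,\Lambda\setminus\Lambda')\to\cdots,
\end{equation}
which is natural with respect to increasing $t$.

Say that $\Lambda$ \emph{dies within} $d$ if $H(t,\Lambda)\to H(t+d,\Lambda)$ is zero whenever $t+d\le T$. The empty set dies within $0$. Two rules are used:
\begin{enumerate}
\item[(R1)] If $\Lambda'$ and $\Lambda\setminus\Lambda'$ in (\ref{equation:exact}) die within $d'$ and $d''$, then $\Lambda$ dies within $d'+d''$. Indeed, after time $d''$ every class comes from $\Lambda'$.
\item[(R2)] If $\Lambda$ is an antichain and each of its singletons dies within $d$, then so does $\Lambda$. Indeed, its complex is the direct sum of theirs.
\end{enumerate}

For $k\in\Omega$, let $A=\{i\mid k_i=0\}$, let $J$ be its complement, and let $c=\vert A\vert$. For $0\le b\le m$ put
$$
\Lambda_b(k)=\{k'\in\Omega\mid k'_j=k_j\text{ for }j\in J,\ k'_a\le b\text{ for }a\in A\}.
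$$
Suppose that every singleton with $c'<c$ zero entries dies within $m^{c'}$. Then
\begin{equation} \label{equation:layers}
\Lambda_b(k)\setminus\{k\}\quad\text{dies within}\quad b\sum_{c'=0}^{c-1}m^{c'}.
\end{equation}
This is trivial if $bc=0$. Otherwise split the set into the antichains $\sum_{a\in A}k'_a=\ell$ for $\ell=1,\ldots,bc$. An element of level $\ell$ has at most $c-\lceil\ell/b\rceil$ zero entries, and each value $1,\ldots,c$ of $\lceil\ell/b\rceil$ occurs for $b$ levels. Rules (R1) and (R2) give (\ref{equation:layers}).

\textbf{Claim.} If $k$ has $c<n$ zero entries, then $\{k\}$ dies within $m^c$.

Use induction on $c$, the case $c=0$ being included in the argument. Let $t+m^c\le T$. Put $\Lambda=\Lambda_{m-1}(k)$, and let $\bar k$ be its largest element. By the definition of the lag,
\begin{align*}
H(t,\{k\})&=H\big(E_t(k);\ \{y\in\partial X\},\ (E_t(k-e_j))_{j\in J}\big),\\
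H(t+1,\Lambda)&=H\big(E_{t+1}(\bar k);\ \{y\in\partial X\},\ (E_{t+1}(\bar k-e_j))_{j\in J}\big).
\end{align*}
On $E_t(k)$, where $y_a=x_a$ for $a\in A$, define $\Phi_\tau(x,y)=(x',y')$ by
\begin{align*}
y'_j&=y_j, & x'_j&=x_j+\frac{\tau\lambda_j(x)}{k_j}(y_j-x_j), & j&\in J,\\
y'_a&=q_a^\tau(x), & x'_a&=x_a+\frac1m(y'_a-x_a), & a&\in A.
\end{align*}
By (P1), $\Phi_0$ is the inclusion, and $x'_i=x_i$ whenever $\lambda_i(x)=0$. Moreover $x'\in X$ and $x'_i-x_i\in\frac1mD_i$ for all $i$. So $x'\in K_{t+1}$ by (a). Next,
$$
y'_j-x'_j=\Big(1-\frac{\tau\lambda_j(x)}{k_j}\Big)(y_j-x_j),\qquad y'_a-x'_a\in\frac{m-1}{m}D_a.
$$
Hence $\Phi_\tau$ maps $E_t(k)$ into $E_{t+1}(\bar k)$, and $E_t(k-e_j)$ into $E_{t+1}(\bar k-e_j)$. It preserves the condition $y\in\partial X$ by (P2).

Now let $x$ range over a neighborhood given by (b), with index $i$. If $i\in J$, then $\Phi_1(x,y)\in E_{t+1}(\bar k-e_i)$. If $i\in A$, then $\Phi_1(x,y)$ lies in $\{y\in\partial X\}$ by (P3). By Lemma~\ref{lemma:compression}, the map $H(t,\{k\})\to H(t+1,\Lambda)$ is zero.

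By (\ref{equation:exact}), the image of $H(t,\{k\})$ in $H(t+1,\{k\})$ therefore comes from $H(t+1,\Lambda\setminus\{k\})$. By (\ref{equation:layers}) with $b=m-1$, the set $\Lambda\setminus\{k\}$ dies within $m^c-1$. So $\{k\}$ dies within $m^c$, proving the claim.

\textbf{The contradiction.} By (\ref{equation:layers}) with $k=0$ and $b=m$, the set $\Omega\setminus\{0\}$ dies within $m+\cdots+m^n=T$. Thus the image of $H(0,\Omega)$ in $H(T,\Omega)$ lies in the image of $H(T,\{0\})$. The projection $(x,y)\mapsto y$ induces a map $H(T,\Omega)\to H(X;\partial X)$. Its composite with $H(0,\Omega)\to H(T,\Omega)$ is onto, because $H(0,\Omega)=H(K_0\times X;K_0\times\partial X)$ and $K_0\ne\varnothing$. Hence $H(T,\{0\})\to H(X;\partial X)$ is onto.

Since $E_T(0)$ is the diagonal of $K_T$, this last map is the one induced by the inclusion $(K_T,K_T\cap\partial X)\subset(X,\partial X)$. By (P1)--(P3) and (b), Lemma~\ref{lemma:compression} applies to the homotopy $(q_1^\tau,\ldots,q_n^\tau)$ and shows that the map is zero. This contradicts $H(X;\partial X)\ne0$.
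\end{proof}

\subsection{Proof of Lemma~\ref{lemma:dense}}

\begin{proof}
The continuation argument follows \cite[Lemma 2]{2025grouped}. In each group $p\in Q$, select one player $i$ and a strategy $y_i$ with $g_i(y_i,x_{-i})>g_i(x)$. For every other player put $y_j=x_j$. Let $X_j=\operatorname{conv}\{x_j,x'_j,y_j\}$ for all $j\in I$, and let $X=\prod_jX_j$. Then $x,x'\in X\subset\Sigma(Q,x)$.

Each set $\{z\in X\mid\rho_p(z)>0\}$ with $p\in Q$ is open in $X$, so it suffices to show that each is dense. If one is not, the selected player $i\in p$ has zero regret on a non-empty relatively open box $O=\prod_jO_j\subset X$. The function
$$
\Psi(z,v)=g_i(v,z_{-i})-g_i(z),\qquad(z,v)\in X\times X_i,
$$
then vanishes on $O\times O_i$, since there both $v$ and $z_i$ are best responses to $z_{-i}$. It is partially analytic in its $\vert I\vert+1$ variables. A segment from a point of $O_j$ to any point of $X_j$ has an initial piece in $O_j$. By the identity theorem, the factors of $O\times O_i$ can therefore be enlarged one at a time, and $\Psi$ vanishes on $X\times X_i$. This contradicts $\Psi(x,y_i)>0$.
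\end{proof}

\section{Proofs for Section~\ref{section:existence}} \label{appendix:existence}

\subsection{Proof of Proposition~\ref{proposition:smooth}}

\begin{proof}
As in the finite example of \cite[Figure 3]{2024acyclic}, two players will have to move together but will never be unsatisfied together. Players $1,2,3$ choose $w,x,y\in[-1,1]$, respectively. Let $\psi(w)=e^{-1/w}$ for $w>0$ and $\psi(w)=0$ otherwise. Put
$$
a=y^2(x-y)^2,\qquad b=x^2(x+y)^2,
$$
so that $a=b=0$ only when $x=y=0$. The payoffs are
$$
g_1=w^2+w(a-b),\qquad g_2=-\psi(w)a,\qquad g_3=-\psi(-w)b.
$$
Player $1$ is satisfied exactly when $w=1$ and $a\ge b$, or $w=-1$ and $a\le b$. Player $2$ is unsatisfied exactly when $w>0$ and $a>0$. Player $3$ is unsatisfied exactly when $w<0$ and $b>0$. So the equilibria are $(\pm1,0,0)$.

One-player sub-games have equilibria by compactness. With $w$ fixed, $(x,y)=(0,0)$ is an equilibrium. With $y$ fixed, $(w,x)=(-1,y)$ is one, and with $x$ fixed, $(w,y)=(1,-x)$ is one.

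Consider a step from $(x,y)\ne(0,0)$ to $(0,0)$. Players $2$ and $3$ are never both unsatisfied, so only one of $x,y$ changes. If $x$ changes, then $y=0$ before the step, so $a=0$ and player $2$ is satisfied. If $y$ changes, then $x=0$, so $b=0$ and player $3$ is satisfied. Both cases are impossible. Hence no finite $0$-satisficing path starting with $(x,y)\ne(0,0)$ reaches an equilibrium.
\end{proof}

\subsection{Proof of Proposition~\ref{proposition:sharp}}

\begin{proof}
Let $T=m+\cdots+m^n$, $\theta=1/(4m)$ and $\eta=\theta/T$. All norms in this proof are maximum norms, so a path in unit cubes is $m$-local when its steps have norm at most $1/m$.

\textbf{The game.} Put $S_1=[0,1]$. Given $S_i$, choose points $c_1,\ldots,c_L\in S_i$ such that every point of $S_i$ is within $\eta/3$ of one of them. Put $S_{i+1}=[0,1]^L$ and define $h_{i+1}:S_i\to S_{i+1}$ by
$$
h_{i+1}(v)_l=\min\{1,(2-3\Vert v-c_l\Vert/\eta)^+\}.
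$$
Looking at a coordinate $l$ with $\Vert v-c_l\Vert\le\eta/3$ gives
\begin{equation} \label{equation:expand}
\Vert h_{i+1}(v)\Vert=1,\qquad\Vert v-v'\Vert\ge\eta\ \Rightarrow\ \Vert h_{i+1}(v)-h_{i+1}(v')\Vert=1.
\end{equation}
Let $f_1(x)=1$ and $f_i(x)=h_i(x_{i-1})$ for $i>1$. Define
$$
d_i(x)=\Vert x_i-f_i(x)\Vert,\qquad g_i(x)=-d_i(x)\prod_{j>i}(\theta-d_j(x))^+.
$$
Player $i$ obtains the maximal payoff $0$ by playing $f_i(x)$. So $i$ is unsatisfied exactly when $d_i>0$ and $d_j<\theta$ for all $j>i$. The maps $f_i$ show that the game is shiftable. At an equilibrium, $d_n,d_{n-1},\ldots,d_1$ vanish in turn.

Take an $m$-local $0$-satisficing path $(x^t)$ of length at most $T$ from $x^0=0$ to an equilibrium. For $0\le i\le n$, call a time $t$ \emph{$i$-ready} if $d_j(x^t)<\theta$ for all $j>i$. Player $i$ moves only at $i$-ready times, and for $i<n$ an $i$-ready time is also $(i+1)$-ready.

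\textbf{Claim.} Let $1\le i\le n$. If $t\le u$, the time $u$ is $i$-ready, and $\Vert x_i^u-x_i^t\Vert>1-2\theta$, then $u-t\ge m^{n-i+1}$.

Call a step of player $i$ large if its norm is at least $\eta$. The other steps have total norm at most $T\eta=\theta$. So the large steps between $t$ and $u$ have total norm greater than $1-3\theta>1-1/m$, and there are at least $m$ of them. This proves the claim for $i=n$.

For $i<n$, use downward induction. Suppose that a large step is taken from time $v$ to $v+1$, with $t\le v<u$. Let $v'\le u$ be the first $i$-ready time after $v$. Then $x_i^{v'}=x_i^{v+1}$, and $d_{i+1}<\theta$ at both $v$ and $v'$. By (\ref{equation:expand}), $\Vert x_{i+1}^{v'}-x_{i+1}^v\Vert>1-2\theta$, so $v'-v\ge m^{n-i}$. The intervals $[v,v')$ belonging to different large steps are disjoint, and the claim follows.

\textbf{Summation.} Let $u_i$ be the first $i$-ready time. These times exist because the final time is $0$-ready, and $0=u_n\le\cdots\le u_0$. Player $i$ has not moved before time $u_i$, so $x_i^{u_i}=0$. Since $\Vert f_i\Vert=1$ everywhere, $\Vert x_i^{u_{i-1}}\Vert>1-\theta$. The claim gives $u_{i-1}-u_i\ge m^{n-i+1}$. Summing over $i$ yields $u_0\ge T$.
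\end{proof}

\subsection{Proof of Corollaries~\ref{corollary:concave} and~\ref{corollary:finite}}

\begin{proof}
Shiftability is checked by the selection argument of \cite{1968browder}. Let $C\subset\{\rho_p>0\}$ be compact. For $i\in p$, the set $C_i=\{s\in C\mid\rho_i(s)=\rho_p(s)\}$ is compact, and $\rho_i>0$ on it. So it is covered by finitely many open sets
$$
W_l=\{s\in S\mid g_i(v_l,s_{-i})>g_i(s)\},\qquad v_l\in S_i,\quad l=1,\ldots,L.
$$
Put $W_0=S\setminus C_i$ and choose any $v_0\in S_i$. Take a partition of unity $(\varphi_l)_{l=0}^L$ on the compact Hausdorff space $S$ subordinate to this cover, and put $f_i=\sum_l\varphi_lv_l$.

For $s\in C_i$, the point $f_i(s)$ is a convex combination of strictly better responses. Quasi-concavity gives $g_i(f_i(s),s_{-i})>g_i(s)$, so $f_i(s)\ne s_i$. The sets $C_i$ cover $C$, hence $f=(f_i)_{i\in p}$ satisfies Definition~\ref{definition:shiftable}. Theorem~\ref{theorem:length} now gives Corollary~\ref{corollary:concave}.

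Corollary~\ref{corollary:finite} follows because expected payoffs are continuous and are affine in a player's own mixed strategy.
\end{proof}

\subsection{Proof of Corollary~\ref{corollary:markov}}

\begin{proof}
Against a fixed $\sigma_{-i}$, player $i$ faces a finite discounted Markov decision process. Two standard facts are used \cite[Chapter 6]{1994mdp}: some stationary policy is optimal from all states at once, and a policy whose value satisfies the Bellman optimality equation is optimal.

The value $V_i^\sigma$ solves an invertible linear system whose coefficients are continuous in $\sigma$, so it is continuous in $\sigma$. So is $V_i^{*,\sigma}$, by the maximum theorem. Let $S_i$ be the set of stationary policies of player $i$, a product of simplices, and put
$$
g_i(\sigma)=-\max_y\big(V_i^{*,\sigma}(y)-V_i^\sigma(y)\big).
$$
The maximum of $g_i$ over $\sigma_i$ is $0$. Hence $\rho_i=-g_i$, and $\rho_i\le\epsilon$ is precisely the $\epsilon$-best response condition of the Markov game.

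To see that this game is shiftable, apply Nash's map \cite{1951nash} state by state. Let $\alpha_i^\sigma(y,a)$ be the value of playing $a$ once at $y$ and following $\sigma_i$ afterwards, minus $V_i^\sigma(y)$. It is continuous in $\sigma$, and $\sum_a\sigma_i(a\mid y)\alpha_i^\sigma(y,a)=0$. Define
$$
f_i(\sigma)(a\mid y)=\frac{\sigma_i(a\mid y)+\alpha_i^\sigma(y,a)^+}{1+c(y)},\qquad c(y)=\sum_b\alpha_i^\sigma(y,b)^+.
$$
If $f_i(\sigma)=\sigma_i$, then $\alpha_i^\sigma(y,a)^+=c(y)\sigma_i(a\mid y)$ for all $y$ and $a$. If $c(y)>0$, every action used at $y$ would have $\alpha_i^\sigma(y,a)>0$, contradicting the zero average. So $\alpha_i^\sigma\le0$ everywhere. Thus $V_i^\sigma$ satisfies the optimality equation and $\rho_i(\sigma)=0$. The game is therefore shiftable, and Theorem~\ref{theorem:length} applies.

Policies that depend on the last $k$ joint actions are the stationary policies of the finite Markov game whose state also records those actions, as in \cite[Corollary 4]{2025grouped}. The last assertion follows.
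\end{proof}

\end{document}
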